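# Smallest Singular Values of Multivariate Vandermonde Matrices with Grid Nodes and Min-max Error Bounds for Clusters in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Vandermonde matrices with frequencies in $\{-N,\dots,N\}^d$ whose nodes lie on a grid of spacing $\Delta$ and form well-separated clusters of radius at most $1/N$. Diab and Batenkov showed that the normalized smallest singular value scales like $\mathrm{SRF}^{-\mu}$, where $\mathrm{SRF}=1/(N\Delta)$ and $\mu$ is the largest discrete moment order of a cluster. Their constants depend on the shapes of the clusters. We prove the shape-independent lower bound
$$c\,\mathrm{SRF}^{-\mu\left(1+\frac12+\dots+\frac1{n-1}\right)}$$
for clusters of at most $n$ nodes. For affinely independent nodes ($\mu=1$, $n\le d+1$) we construct clusters that attain this harmonic exponent. More generally, we find the exact worst-case exponent for $n$ nodes of any given affine dimension.

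We then bound the on-grid min-max error for clusters of $\ell$ nodes in general position with unrestricted amplitudes, a problem those authors left open. Let $k\approx(d!\,\ell)^{1/d}$ be the moment order of such a cluster. The exponent of $\mathrm{SRF}$ is exactly $2k+1$ when the clusters are confined to a fixed, large enough number of grid steps. When their radius may reach $1/N$, the exponent is $O(k\log\ell)$, and it is of order $k$ in the plane. For fixed $d\ge3$ it is then at least $(2d-2-o(1))k$ as $\ell\to\infty$, and a logarithmic gap remains.

## 1 Introduction

Write $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $\mathcal G_N=\{-N,\dots,N\}^d$. A finite node set $\mathcal X\subset\mathbb T^d$ has the Vandermonde matrix and normalized smallest singular value
$$U_N(\mathcal X)=\big[e^{\imath\langle\omega,x\rangle}\big]_{\omega\in\mathcal G_N}^{x\in\mathcal X},\qquad \sigma(\mathcal X)=(2N+1)^{-d/2}\sigma_{\min}(U_N(\mathcal X)).$$
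We take the nodes from a grid of spacing $\Delta$, grouped into well-separated clusters of radius at most $1/N$. The super-resolution factor is
$$S=\mathrm{SRF}=\frac1{N\Delta}.$$
Our aim is to find how small $\sigma(\mathcal X)$ can be, as a power of $S$, when only algebraic information about the clusters is available.

For clusters of $n$ nodes with no further structure the answer is $S^{-(n-1)}$, in one dimension [BDGY20, LL21] and in several [KN20, Li25]. Collinear nodes are the worst case. Diab and Batenkov [DB24, DB26] showed that other geometries do better. They obtained the scaling $S^{-\mu}$, where the *discrete moment order* $\mu$ is the least degree at which polynomials interpolate arbitrary data on each cluster. In general position, $\mu$ is about $(d!\,n)^{1/d}$.

The constants in that scaling depend on the shape of the cluster. Off the grid this is unavoidable, because nodes in general position can be arbitrarily close to a line. On the grid, [DB26] confines each cluster to a bounded number of grid steps, which leaves finitely many shapes. A cluster that is too small to be resolved can, however, be about $S$ grid steps wide, and so there are many more shapes to consider.

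We show that on the grid a small moment order gives stability uniformly over all these shapes. With $H_j=1+\frac12+\dots+\frac1j$, Theorem 1 gives
$$\sigma(\mathcal X)\gtrsim S^{-\mu H_{n-1}}.$$
The harmonic factor cannot be removed. For affinely independent nodes, where $\mu=1$, the worst-case exponent is exactly $H_{n-1}$ (Theorem 2).

The smallest example is the triangle with grid coordinates $(0,0)$, $(1,0)$, $(T,1)$, where $T=\lceil\sqrt S\rceil$. The amplitudes $1-\frac1T,\,-1,\,\frac1T$ produce Fourier data of size $O(S^{-3/2})$, whereas every fixed triangle has $\sigma\asymp S^{-1}$.

The earlier bounds we know of that are uniform in the shape have exponents linear in $n$. This includes the recent bounds of Friedland and Yomdin [FY26] for monomial Vandermonde matrices and of Gassiat and Naulet [GN26] for Gaussian kernel matrices. Li [Li25] obtains the exponent $\lceil(n-1)/d\rceil$ in terms of the distances between nodes and hyperplanes through other nodes. For wide grid clusters these distances can be as small as $\Delta S^{1-d}$, and the exponent is then about $n-1$ again.

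Our application is the recovery of $f=\sum_x c_x\delta_x$ from noisy values of $\hat f$ on $\mathcal G_N$. For clusters of $\ell$ nodes, the on-grid min-max error is of order $S^{2\ell-1}\varepsilon$ [DB26]. The last section of [DB26] asks what happens when every cluster is in general position. Let $m(j)$ be the moment order of $j$ nodes in general position. Its authors expect an exponent far below $2\ell-1$ and nearer to $m(2\ell)$.

Put $k=m(\ell)$. Theorem 4 gives the following exponents.

| Cluster radius | Regime | Exponent of $S$ in the min-max error |
|---|---|---|
| $\nu\Delta$, with $\nu\ge2k+1$ fixed | all $d$, $\ell\ge2$ | exactly $2k+1$ |
| up to $1/N$ | $d\ge2$, $\ell\ge3$ | above $2k+1$, at most $(2k+1)H_{2\ell-1}$ |
| up to $1/N$ | $k$ fixed, $\ell,d\to\infty$ | of order $\log\ell$ |
| up to $1/N$ | $d=2$ | of order $\sqrt\ell$ |
| up to $1/N$ | $d\ge3$ fixed, $\ell\to\infty$ | at least $(2d-2-o(1))k$ |

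For fixed $d\ge2$ and large $\ell$, the expected improvement therefore holds, even for wide clusters. It also has a definite limit. Since $m(2\ell)\sim2^{1/d}k$, the exponent exceeds $m(2\ell)$ by the asymptotic factor $2^{1-1/d}$ for narrow clusters, and by at least $(d-1)2^{1-1/d}$ for wide ones. As in [DB26], the amplitudes are unrestricted, and our wide examples use amplitudes of very different sizes.

Section 2 fixes notation, and Section 3 outlines and states the singular value bounds. Sections 4–7 prove them. Section 8 treats the min-max error.

## 2 Preliminaries

**Definition 1 (Grid configuration).** Let $1\le\nu\le S$. Let $r_1,\dots,r_M\in\mathbb T^d$ be reference points whose wrap-around $\ell^\infty$ distances are at least $\eta$, with $\eta=\pi$ if $M=1$. A *grid configuration of width $\nu$* is a set
$$\mathcal X=\bigcup_{i=1}^M(r_i+\Delta\Lambda_i),\qquad \emptyset\ne\Lambda_i\subset\mathbb Z^d\cap[-\nu,\nu]^d .$$
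We call $\Lambda_i$ the *shape* of the $i$-th cluster. If no width is mentioned, then $\nu=S$.

Clusters have at most $n$ nodes. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d,n,M$. **Throughout, we assume $N\eta\ge C_1$** for a large enough constant $C_1=C_1(d,n,M)$.

**Definition 2 (Moment order and degree sum).** For a finite set $\Lambda\subset\mathbb R^d$, let $h_i$ be the dimension of the space of restrictions to $\Lambda$ of polynomials of degree at most $i$. Put $h_{-1}=0$ and
$$\mu(\Lambda)=\min\{i:h_i=|\Lambda|\},\qquad D(\Lambda)=\sum_{i\ge0} i\,(h_i-h_{i-1})=\sum_{i\ge0}(|\Lambda|-h_i).$$

The sequence $h_i$ increases strictly until it reaches $|\Lambda|$. Indeed, if $h_{i+1}=h_i$, then the space of restrictions is closed under multiplication by the coordinates, so it contains every function on $\Lambda$. Hence $\mu(\Lambda)\le|\Lambda|-1$. Also $D(\Lambda)\le(|\Lambda|-1)\mu(\Lambda)$, and $\mu$ does not increase on passing to a subset.

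**Definition 3 (General position).** Let $m(j)$ be the least $m$ with $\binom{m+d}d\ge j$. Following [DB26], $\Lambda$ is in *general position* if $\mu(\Lambda)=m(|\Lambda|)$. It is in *hereditary general position* if all its nonempty subsets are in general position.

**Definition 4 (Polynomial matrix).** For $\Lambda\subset[-S,S]^d$, put
$$W_A(\Lambda)=\big[(\lambda/S)^\alpha\big]_{|\alpha|\le A}^{\lambda\in\Lambda},\qquad W(\Lambda)=W_{|\Lambda|-1}(\Lambda),\qquad s(\Lambda)=\sigma_{\min}(W(\Lambda)).$$
For a polynomial $F=\sum F_\alpha\lambda^\alpha$, put $\|F\|_S=\sum|F_\alpha|S^{|\alpha|}$.

This norm is submultiplicative and bounds $|F|$ on $[-S,S]^d$. A *Lagrange polynomial* of $\lambda\in\Lambda$ is a polynomial equal to $1$ at $\lambda$ and to $0$ on the rest of $\Lambda$.

**Lemma 1.** *Let $\Lambda\subset[-S,S]^d$ have $n$ points, and let the constants depend also on $A$.*

1. *For every vector $c$ we have $\|W_A(\Lambda)c\|\lesssim\|W(\Lambda)c\|$.*
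2. *Every point has a Lagrange polynomial of degree at most $n-1$ and norm $\lesssim1/s(\Lambda)$.*
3. *If every point has a Lagrange polynomial of degree at most $A$ and norm at most $K$, then $s(\Lambda)\gtrsim1/K$.*

*Proof.* Let $z^{(1)},\dots,z^{(n)}\in[-1,1]^d$ be the points $\lambda/S$. On these points, a monomial $z_{i_1}\cdots z_{i_n}$ agrees with
$$z_{i_1}\cdots z_{i_n}-\prod_{j=1}^n\big(z_{i_j}-z^{(j)}_{i_j}\big),$$
which has lower degree and bounded coefficients. Repeating this reduction proves part 1. For part 2, take the rows of the pseudo-inverse of $W(\Lambda)$. For part 3, pair $c$ with the Lagrange polynomial of $\lambda$ to get $|c_\lambda|\le K\|W_A(\Lambda)c\|$, and apply part 1. ∎

## 3 Main results and proof outline

The grid enters through one fact: a nonzero integer determinant has modulus at least one. This is the basis of the determinant method of Bombieri and Pila [BP89]. It controls only the product of the singular values, so the main task is to show that one very small singular value forces many others to be small. The steps are:

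1. We bound $\sigma(\mathcal X)$ below by the quantities $s(\Lambda_i)$ (Section 4).
2. We bound the $i$-th smallest singular value of $W(\Lambda)$ above by $s(\Lambda)/s(B)$, for a suitable $i$-point subset $B$. Multiplying these bounds gives a recursion for the exponent (Section 5).
3. We attain the resulting exponent with lattice points on a polynomial curve, placed at the scales $S^{-1},S^{-1/2},S^{-1/3},\dots$ (Section 6).
4. In the plane we remove the logarithm by covering small subsets with algebraic curves (Section 7).

**Theorem 1 (Uniform lower bound).** *Let $0=D_1\le D_2\le\dots\le D_n$. Let $\mathcal X$ be a grid configuration with at most $n$ nodes in each cluster. Suppose that every $j$-point subset $B$ of every shape has $D(B)\le D_j$. Then*
$$\sigma(\mathcal X)\gtrsim S^{-\kappa_n},\qquad \kappa_n=\sum_{j=2}^n\frac{D_j-D_{j-1}}{j-1}.\tag{1}$$
*In particular, if every shape has moment order at most $\mu$, then $\sigma(\mathcal X)\gtrsim S^{-\mu H_{n-1}}$.*

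**Theorem 2 (Exact worst case).** *Let $1\le\rho\le\min(d,n-1)$, and let $S$ be large in terms of $d$ and $n$. Among single grid clusters of $n$ nodes whose affine span has dimension $\rho$,*
$$\min\sigma(\mathcal X)\asymp S^{-\kappa},\qquad \kappa=n-\rho+H_{n-1}-H_{n-\rho}.\tag{2}$$
*For affinely independent nodes, $\kappa=H_{n-1}$.*

**Theorem 3 (The plane).** *If $d=2$ and every shape of the grid configuration $\mathcal X$ has moment order at most $\mu$, then $\sigma(\mathcal X)\gtrsim S^{-60\mu}$.*

The constant $60$ is not optimized. Theorem 3 serves only to settle the order of growth in the plane.

## 4 Reduction to a polynomial matrix

The next lemma combines decimation [BDGY20] with localization by trigonometric polynomials [KN20, Li25].

**Lemma 2.** *Every grid configuration satisfies $\sigma(\mathcal X)\gtrsim\min_i s(\Lambda_i)$.*

*Proof.* Fix a cluster $\mathcal C=r+\Delta\Lambda$. For $x=r+\Delta\lambda$ write $z=\lambda/S=N\Delta\lambda$.

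First we represent the coordinates $z_i$ by trigonometric polynomials. Let $J=\lfloor N/(4n^2)\rfloor\asymp N$ and $w=e^{\imath J(x_i-r_i)}$. On $\mathcal C$ we have $|w-1|\le\frac14$ and $z_i=-\imath(N/J)\log w$. Interpolate $\log w$ at the at most $n$ values that $w$ takes on $\mathcal C$. Cauchy's formula on $|w-1|=\frac12$ bounds the divided differences, so the interpolant has bounded coefficients.

Taking products, each $z^\alpha$ with $|\alpha|\le n-1$ agrees on $\mathcal C$ with a trigonometric polynomial $T_\alpha$. It has $O(1)$ terms, bounded coefficients and frequencies at most $N/4$.

Next we remove the other clusters. A node $y\notin\mathcal C$ has a coordinate $y_i$ at wrap-around distance $\delta\ge\eta/2$ from $r_i$. Put $a=\lfloor\pi/\delta\rfloor$, so that $a\delta\in[\pi/2,\pi]$ and $a\le2\pi/\eta$. For $C_1$ large we have $a/N\le\pi/6$, and therefore
$$|e^{\imath ax_i}-e^{\imath ay_i}|\ge1\qquad(x\in\mathcal C).$$
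Let $g$ be the product of the functions $e^{\imath ax_i}-e^{\imath ay_i}$ over all nodes $y\notin\mathcal C$. It vanishes on the other clusters and satisfies $|g|\ge1$ on $\mathcal C$. Its frequencies are at most $2\pi nM/\eta\le N/4$.

Now let $\hat c(\omega)=\sum_xc_xe^{\imath\langle\omega,x\rangle}$ and $\omega_0\in\mathcal G_{\lfloor N/2\rfloor}$. Apply $W(\Lambda)$ to the vector $\big(c_xg(x)e^{\imath\langle\omega_0,x\rangle}\big)_{x\in\mathcal C}$. The entries of the result are
$$\sum_{x\in\mathcal X}c_x\,(gT_\alpha)(x)\,e^{\imath\langle\omega_0,x\rangle}.$$
Hence there is a set $\Omega\subset\mathcal G_{\lfloor N/2\rfloor}$ of size $O(1)$, independent of $\omega_0$, such that
$$s(\Lambda)^2\sum_{x\in\mathcal C}|c_x|^2\lesssim\sum_{\omega\in\Omega}|\hat c(\omega_0+\omega)|^2 .$$
Average over $\omega_0$ and sum over the clusters. ∎

## 5 Singular values of sub-clusters

Let $\Lambda\subset[-S,S]^d$ have $n\ge2$ points. Let $\tau_1\le\dots\le\tau_n$ be the singular values of $W=W(\Lambda)$. Thus $\tau_1=s(\Lambda)$ and $\tau_n\lesssim1$.

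**Lemma 3.** *If $\Lambda\subset\mathbb Z^d$, then $\tau_1\cdots\tau_{n-1}\gtrsim S^{-D(\Lambda)}$.*

*Proof.* Choose $n$ monomials that are independent on $\Lambda$, with $h_i-h_{i-1}$ of them of degree $i$. The corresponding minor of $W$ is $S^{-D(\Lambda)}$ times a nonzero integer. By the Cauchy–Binet formula, $\tau_1\cdots\tau_n$ is at least the modulus of this minor. ∎

The next inequality is the main step, and it does not use the grid. Its model is the duality behind Cayley–Bacharach theorems [EGH96], and behind the bound on the conductor of a curve singularity by twice its $\delta$-invariant [Ser88, Ch. IV]. The selection of columns by maximal volume is standard [GE96].

**Proposition 1 (Sub-cluster inequality).** *For each $1\le i\le n-1$ there is a subset $B\subset\Lambda$ with $|B|=i$ and*
$$\tau_i\,s(B)\lesssim s(\Lambda).$$

*Proof.* Let $c$ be a real unit vector with $\|Wc\|=\tau_1$. Put $G=W\operatorname{diag}(c)$, and let $\gamma_1\ge\dots\ge\gamma_n$ be its singular values.

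We first show that
$$\tau_i\gamma_i\lesssim\tau_1.\tag{3}$$
The entries of $WG^T$ are the moments $\sum_\lambda c_\lambda(\lambda/S)^{\alpha+\beta}$. By Lemma 1, $\|WG^T\|\lesssim\tau_1$. We may assume $\gamma_i>0$. Let $u$ be a unit vector in the span of the first $i$ right singular vectors of $G$. Then $u=G^Tv$ with $\|v\|\le1/\gamma_i$, and so $\|Wu\|\lesssim\tau_1/\gamma_i$. The Courant–Fischer principle gives (3).

Choose $\lambda_0$ with $|c_{\lambda_0}|\ge n^{-1/2}$, and let $G'$ be $G$ without the column $\lambda_0$. Its singular values satisfy $\gamma'_j\le\gamma_j$. We claim that $G'$ has $i-1$ columns whose span $E$ is within distance $O(\gamma_i)$ of every column of $G'$.

This is clear if $\operatorname{rank}G'\le i-1$. Otherwise, choose the $i-1$ columns that span the largest volume, the empty set having volume $1$. By Cauchy–Binet, this volume is at least $2^{-n/2}\gamma_1'\cdots\gamma_{i-1}'$. Any $i$ columns span a volume of at most $\gamma'_1\cdots\gamma'_i$. The distance from a further column to $E$ is the ratio of two such volumes, so it is at most $2^{n/2}\gamma_i'$. This proves the claim.

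The columns of $G$ sum to $Wc$, which has norm $\tau_1$. Therefore the column $\lambda_0$ is within $O(\tau_1+\gamma_i)$ of $E$. Let $B$ consist of $\lambda_0$ and the $i-1$ chosen points. We have found a vector $c'$ supported on $B$ with $|c'_{\lambda_0}|\ge n^{-1/2}$ and $\|Wc'\|\lesssim\tau_1+\gamma_i$. Hence $s(B)\lesssim\tau_1+\gamma_i$. Multiply by $\tau_i$, and use $\tau_i\lesssim1$ and (3). ∎

We solve the resulting recursion in a form that is also needed in Section 7.

**Proposition 2.** *Let $\Lambda\subset\mathbb Z^d\cap[-S,S]^d$ have $n$ points. Let $K\ge0$ and $0=D_1\le\dots\le D_n$. Suppose that every $j$-point subset $B$ satisfies*
$$D(B)\le D_j\qquad\text{or}\qquad s(B)\gtrsim S^{-K}.$$
*Then $s(\Lambda)\gtrsim S^{-K-\kappa_n}$, with $\kappa_n$ as in (1).*

*Proof.* The numbers $\kappa_j$ are nonnegative, $\kappa_1=0$, and
$$(j-1)\kappa_j=D_j+\sum_{i<j}\kappa_i .$$
Indeed, this holds for $j=1$, and both sides increase by $D_j-D_{j-1}+\kappa_{j-1}$ from $j-1$ to $j$.

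We prove by induction on $j$ that $s(B)\gtrsim S^{-K-\kappa_j}$ for all $j$-point subsets $B$. A single point has $s(B)=1$. For $j\ge2$ we need only treat the case $D(B)\le D_j$. Apply Proposition 1 to $B$ for $i=1,\dots,j-1$ and multiply the results. Lemma 3 and the induction hypothesis give
$$s(B)^{j-1}\gtrsim S^{-D_j}\prod_{i<j}S^{-K-\kappa_i}=S^{-(j-1)(K+\kappa_j)}.\qquad∎$$

*Proof of Theorem 1.* Apply Proposition 2 with $K=0$ to each shape, noting that $\kappa_j$ is nondecreasing in $j$. Then apply Lemma 2. For the last assertion take $D_j=(j-1)\mu$. ∎

We record one more form of the exponent. Let $1\le n_0<n$, and let $\varphi\ge0$ be nondecreasing. If $D_j=0$ for $j\le n_0$ and $D_j=(j-1)\varphi(j)$ for $j>n_0$, then summation by parts gives
$$\kappa_n=\varphi(n)+\sum_{n_0<j<n}\frac{\varphi(j)}j.\tag{4}$$

## 6 Worst-case clusters

**Proposition 3.** *Let $\rho$ and $\kappa$ be as in Theorem 2, put $q=n-\rho$, and let $S$ be large. There are points $\lambda_0,\dots,\lambda_{n-1}\in\mathbb Z^d\cap[-S,S]^d$ and real numbers $c_j$ with the following properties.*

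1. *$\lambda_j=je_1$ for $j\le q$.*
2. *For $j>q$, coordinate number $j-q+1$ of $\lambda_j$ equals $1$, and all its later coordinates vanish.*
3. *$c_0=1$, and $\big|\sum_jc_je^{\imath\Delta\langle\omega,\lambda_j\rangle}\big|\lesssim S^{-\kappa}$ for all $\omega\in\mathcal G_N$.*

*Proof.* Choose the parameters
$$t_j=j/S\quad(0\le j\le q),\qquad t_j=S^{-1/j}\quad(q<j<n).$$
For large $S$ and $j>q$ we have $t_{j-1}\le t_j/2$. For $j>q$ let
$$Q_j(t)=\prod_{i<j}\frac{t-t_i}{t_j-t_i}.$$
The denominator is at least $(t_j/2)^j=2^{-j}/S$, so the coefficients of $Q_j$ are $O(S)$.

Start from the $\rho$ polynomials $St,Q_{q+1},\dots,Q_{n-1}$. All of them take integer values at $t_0,\dots,t_q$. For $j=q+1,\dots,n-1$ in turn, add to each polynomial the multiple $bQ_j$, with $0\le b<1$, that makes its value at $t_j$ an integer. This leaves the values at earlier parameters unchanged.

Use the resulting polynomials as the first $\rho$ coordinates of a curve $P(t)\in\mathbb R^d$, with the other coordinates zero. Put $\lambda_j=P(t_j)$. These are lattice points with properties 1 and 2. The coefficients of $P$ are $O(S)$ and $P(0)=0$. Hence $|\lambda_j|\lesssim St_{n-1}=o(S)$.

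For $\omega\in\mathcal G_N$, the polynomial $\Delta\langle\omega,P(t)\rangle$ has bounded coefficients. So $\psi(t)=e^{\imath\Delta\langle\omega,P(t)\rangle}$ has a bounded derivative of order $n-1$ on $[0,1]$. By the Hermite–Genocchi formula, its divided difference at $t_0,\dots,t_{n-1}$ is bounded:
$$\Big|\sum_j\frac{\psi(t_j)}{\prod_{i\ne j}(t_j-t_i)}\Big|\lesssim1 .$$
The coefficient of $\psi(t_0)$ has modulus $(t_1\cdots t_{n-1})^{-1}=S^\kappa/q!$. Dividing by this coefficient gives property 3. ∎

*Proof of Theorem 2.* The points of Proposition 3 are distinct and have affine dimension $\rho$. They give $\sigma\lesssim S^{-\kappa}$.

For the opposite bound, let $\Lambda$ be any shape with $n$ points and affine dimension $\rho$. A subset $B$ with $j\ge2$ points has affine dimension at least $\max(1,j-q)$. Hence $j-h_1(B)\le\min(q,j-1)-1$. Since $h_i(B)$ increases strictly until it reaches $j$,
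$$D(B)\le D_j:=j-1+\binom{\min(q,j-1)}2 .$$
The increment $D_j-D_{j-1}$ equals $j-1$ for $j\le q+1$, and it equals $1$ afterwards. So (1) gives $\kappa_n=q+H_{n-1}-H_q=\kappa$. ∎

**Remark 1.** These clusters have minimal separation exactly $\Delta$ and diameter $o(1/N)$. Thus $S$ is also their super-resolution factor when that factor is defined through the minimal separation.

## 7 Clusters in the plane

We use three classical facts. The first two are in [BG06], and the third is in [EGH96].

- **Siegel's lemma.** Consider $a$ homogeneous linear equations in $u\ge2a$ unknowns, with integer coefficients bounded by $H\ge1$. They have a nonzero integer solution bounded by $uH$.
- **Gelfond's inequality.** Suppose $G$ divides $F\ne0$ in $\mathbb Z[x,y]$. Then the coefficients of $G$ are bounded by a constant depending on $\deg F$ times the largest modulus of a coefficient of $F$.
- **Complete intersections.** If two coprime polynomials of degrees at most $a$ and $b$ vanish on a nonempty set $B\subset\mathbb R^2$, then $\mu(B)\le a+b$.

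*Proof of Theorem 3.* By Lemma 2, it suffices to prove the following by induction on $k$: if $\Lambda\subset\mathbb Z^2\cap[-S,S]^2$ and $\mu(\Lambda)\le k$, then $s(\Lambda)\gtrsim S^{-60k}$. Here $|\Lambda|\le\binom{k+2}2$, and the constants may depend on $k$.

For $k<24$ we have $|\Lambda|\le300$, and Proposition 2 gives the exponent $kH_{299}\le7k$. So let $k\ge24$, and put $e=\lfloor k/12\rfloor$ and $n_0=\lfloor e^2/4\rfloor$. We first treat a subset $B\subset\Lambda$ with at most $n_0$ points.

*Step 1: covering $B$ by curves.* By Siegel's lemma, there is a nonzero $F\in\mathbb Z[x,y]$ of degree at most $e$ that vanishes on $B$ and has coefficients $\lesssim S^e$. By Gelfond's inequality, every divisor $G$ of $F$ has $\|G\|_S\lesssim S^{2e}$.

Let $F_1,\dots,F_p$ be the nonconstant irreducible factors of $F$ in $\mathbb Z[x,y]$, each taken once up to sign. Put $G_i=\prod_{j\ne i}F_j$. Let $B_0$ be the set of points of $B$ at which at least two factors vanish. Let $B_i$ be the set at which only $F_i$ vanishes. We ignore those of these sets that are empty.

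The coprime polynomials $\prod_iF_i$ and $\sum_iG_i$ vanish on $B_0$. Hence $\mu(B_0)\le2e$, and by induction
$$s(B_0)\gtrsim S^{-120e}.$$

*Step 2: a single curve.* Let $a=\deg F_i$. For $b\ge a$, the polynomials of degree at most $b$ modulo $F_i$ form a space of dimension $a(2b-a+3)/2$. This number is greater than $ab/2$ and at most $a(b+1)$. Taking $b=k$ shows that $|B_i|\le2ak$.

Now consider $j$ points of $B_i$, and take $b=\max(a,\lceil2j/a\rceil)$. Some rational polynomial of degree at most $b$ vanishes on these points and is not divisible by $F_i$. It is therefore coprime to $F_i$, and the $j$ points have moment order at most $2a+2j/a$.

For $j\le a^2$ this is at most $4e<k$, so the induction hypothesis applies. For $j>a^2$ it is at most $\varphi(j)=4j/a$. Proposition 2 with $K=240e$, and (4) with $a^2$ in place of $n_0$, give
$$s(B_i)\gtrsim S^{-240e-8|B_i|/a}\ge S^{-240e-16k}.$$

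*Step 3: joining the curves.* For $\lambda\in B_i$ with $i\ge1$, multiply its Lagrange polynomial on $B_i$ by $G_i/G_i(\lambda)$. The result is a Lagrange polynomial $L_\lambda$ on all of $B$. Since $G_i(\lambda)$ is a nonzero integer, Lemma 1 gives $\|L_\lambda\|_S\lesssim S^{242e+16k}$.

For a point of $B_0$, take its Lagrange polynomial $L$ on $B_0$, of norm $\lesssim S^{120e}$. Then $L-\sum_{\lambda\in B\setminus B_0}L(\lambda)L_\lambda$ is a Lagrange polynomial on $B$. By Lemma 1,
$$s(B)\gtrsim S^{-362e-16k}\ge S^{-47k}.$$

*Step 4: the whole set.* We have $|\Lambda|\le k^2$ and $n_0\ge k^2/4608$. Apply Proposition 2 with $K=47k$, and (4) with $\varphi=k$. The exponent for $\Lambda$ is at most
$$47k+k(1+\ln4608)<60k.\qquad∎$$

## 8 On-grid min-max error bounds

### 8.1 Preliminaries

Fix $\ell\ge2$, and put $k=m(\ell)$. In this section the constants, including $C_1$, depend on $d,\ell,M$.

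**Definition 5.** Fix the reference points. Let $\mathcal R_\nu$ be the set of signals $f=\sum_{x\in\mathcal X}c_x\delta_x$, where $\mathcal X$ is a grid configuration of width $\nu$ and each shape consists of $\ell$ points in general position. The amplitudes $c_x$ are arbitrary complex numbers and may vanish. Let $\mathcal R_\nu^*$ be the subclass whose shapes are in hereditary general position.

For either class $\mathcal R$, the min-max error is
$$\mathcal E(\mathcal R)=\inf_\Phi\ \sup_{f\in\mathcal R}\ \sup_y\ \|\Phi(y)-f\|_2 .$$
Here $\Phi$ ranges over estimators with values in $\mathcal R$, and $\|\cdot\|_2$ is the $\ell^2$ norm of the amplitudes. The data $y$ satisfy
$$\frac1{(2N+1)^d}\sum_{\omega\in\mathcal G_N}|y_\omega-\hat f(\omega)|^2\le\varepsilon^2,\qquad \hat f(\omega)=\sum_xc_xe^{\imath\langle\omega,x\rangle}.$$

The next reduction is standard [DN15, LL21, DB26].

**Lemma 4.**

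1. *If $\sigma(\mathcal X\cup\mathcal X')\ge\delta$ for all configurations $\mathcal X,\mathcal X'$ allowed in $\mathcal R$, then $\mathcal E(\mathcal R)\le2\varepsilon/\delta$.*
2. *If $f,g\in\mathcal R$ satisfy $\|f-g\|_2\ge1$ and $|\hat f-\hat g|\le\delta$ on $\mathcal G_N$, then $\mathcal E(\mathcal R)\ge\varepsilon/\delta$.*

*Proof.* For part 1, return any signal in $\mathcal R$ that is consistent with the data. For part 2, multiply both signals by $2\varepsilon/\delta$. The mean of their Fourier data is then consistent with both. ∎

Part 1 of the next lemma is a case of a known bound on the regularity of products of ideals [CH03].

**Lemma 5.**

1. *For nonempty finite sets, $\mu(X\cup Y)\le\mu(X)+\mu(Y)+1$.*
2. *Suppose $|X|\le\ell$ and $\mu(X)\le k$. Then $X$ can be enlarged, by points of $\{0,\dots,k\}^d$, to $\ell$ points in general position.*

*Proof.* For part 1 we may assume that $X$ and $Y$ are disjoint. Choose Lagrange polynomials $L_y$ on $Y$ of degree at most $\mu(Y)$. After replacing one of them by $1$ minus the sum of the others, we have $\sum_yL_y\equiv1$.

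Given $x\in X$, some $L_y(x)$ is nonzero. Multiply this $L_y$ by an affine function that vanishes at $y$ but not at $x$. Then multiply by a Lagrange polynomial of $x$ on $X$ of degree at most $\mu(X)$. The product vanishes on $X\cup Y$ except at $x$. The points of $Y$ are treated symmetrically.

For part 2, the evaluations at $\{0,\dots,k\}^d$ span the dual of the space of polynomials of degree at most $k$. That space has dimension at least $\ell$. So the independent evaluations at $X$ extend to $\ell$ independent ones. ∎

### 8.2 Min-max theorem and proofs

**Theorem 4.** *Let $\ell\ge2$ and $k=m(\ell)$. Assume $N\eta\ge C_1$, and let $S$ be large in terms of the fixed parameters.*

1. *(Narrow clusters.) For fixed $\nu\ge2k+1$, with constants depending also on $\nu$,*
$$\mathcal E(\mathcal R_\nu)\asymp S^{2k+1}\varepsilon .$$

2. *(Wide clusters.) With $\rho=\min(d,\ell-k)$,*
$$S^{\,2k+1+H_{2k+\rho}-H_{2k+1}}\,\varepsilon\ \lesssim\ \mathcal E(\mathcal R_S)\ \lesssim\ S^{(2k+1)H_{2\ell-1}}\,\varepsilon .$$
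*If $d=2$, then also $\mathcal E(\mathcal R_S)\lesssim S^{60(2k+1)}\varepsilon$.*

3. *(Loss with the dimension.) Let $d\ge3$ and $0<\theta<1$. There are $C$ and $k_0$, depending only on $d$ and $\theta$, such that for $k\ge k_0$ and $S^\theta\le\nu\le S$,*
$$\mathcal E(\mathcal R_\nu)\gtrsim S^{\,2\left(1+(d-2)\theta\right)\left(k-Ck^{1-1/(d-1)}\right)}\,\varepsilon .$$
*The implied constant depends also on $\theta$.*

4. *(Hereditary general position.)*
$$S^{m(2\ell)}\,\varepsilon\ \lesssim\ \mathcal E(\mathcal R^*_S)\ \lesssim\ S^{\,2(d+2)(d!\,\ell)^{1/d}+H_{2\ell-1}}\,\varepsilon .$$

The table in the introduction follows. For $d\ge2$ and $\ell\ge3$ we have $k\le\ell-2$, so $\rho\ge2$ and the lower exponent in part 2 exceeds $2k+1$. For fixed $k$, the inequality $\ell\le(d+1)^k$ shows that both exponents in part 2 are of order $\log\ell$. For the last row, take $\nu=S$ and $\theta$ close to $1$ in part 3.

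#### 8.2.1 Proof of the upper bounds

We use the first part of Lemma 4. Each shape of $\mathcal X\cup\mathcal X'$ has at most $2\ell$ points, and by Lemma 5 its moment order is at most $2k+1$. Theorems 1 and 3 therefore give the upper bounds in part 2.

In part 1 there are finitely many shapes. Each has Lagrange polynomials of degree at most $2k+1$ whose coefficients do not depend on $S$. Their norms are $\lesssim S^{2k+1}$, and Lemmas 1 and 2 give the bound.

For part 4, the inequality $\binom{m(j)-1+d}d<j$ implies $m(j)\le(d!\,j)^{1/d}$. By Lemma 5, any $j$ points of a shape of $\mathcal X\cup\mathcal X'$ have moment order at most
$$\varphi(j)=2\big(d!\min(j,\ell)\big)^{1/d}+1 .$$
Apply Theorem 1, and (4) with $n=2\ell$ and $n_0=1$. The stated exponent follows from $\sum_{j\le\ell}j^{1/d-1}\le d\,\ell^{1/d}$ and $\sum_{\ell<j<2\ell}1/j\le1$. ∎

#### 8.2.2 Proof of the lower bounds

We use the second part of Lemma 4, with nonzero amplitudes in the first cluster only. In parts 1–3 it suffices to construct two shapes, each with at most $\ell$ points and moment order at most $k$. Lemma 5 then completes them to general position, and the added nodes receive zero amplitudes.

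*Part 1.* Take the shapes $\{0,\dots,k\}e_1$ and $\{k+1,\dots,2k+1\}e_1$. The finite difference of order $2k+1$ is supported on their union. Its Fourier data have modulus $|1-e^{\imath\Delta\omega_1}|^{2k+1}\le S^{-2k-1}$.

*Part 2.* Apply Proposition 3 with $q=2k+1$ and $n=q+\rho$. Let $Y=\{\lambda_{k+1},\dots,\lambda_{2k+1}\}$, and let $X$ consist of the other $k+\rho\le\ell$ points. Clearly $\mu(Y)=k$.

To interpolate on $X$, first match the $k+1$ collinear points by a polynomial of degree $k$. Then match each later point $\lambda_j$ by adding a multiple of coordinate number $j-q+1$, which vanishes at all earlier points. Hence $\mu(X)\le k$, and property 3 of Proposition 3 gives the bound.

*Part 4.* Hereditary general position holds outside a proper algebraic set, so some fixed set of $2\ell$ lattice points has this property. Split it into two halves. The whole set carries a unit vector of amplitudes that annihilates all polynomials of degree less than $m(2\ell)$. By Taylor's formula, its Fourier data are $O(S^{-m(2\ell)})$.

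*Part 3.* A point mass can be approximated by consecutive lattice points on a line through it. The error can in turn be approximated by much smaller masses placed far along the same line. We repeat this at each of the small masses, in a new direction, and obtain a tree with $d-1$ levels.

Set
$$R=\Big\lceil\frac{2dk}{1-\theta}\Big\rceil,\qquad b=\big\lceil R^{1-1/(d-1)}\big\rceil,\qquad p=k-\lceil R/b\rceil^{d-2}-(d-2)b,\qquad q=2p .$$
For suitable $C$ and $k_0$ we have $p\ge k-Ck^{1-1/(d-1)}\ge1$. Let $T\le S$ be a positive integer, to be chosen below.

*The tree.* For $1\le i\le d-1$, the lines of level $i$ are indexed by words $w\in\{1,\dots,R\}^{i-1}$. Divide $\{1,\dots,R\}$ into $\lceil R/b\rceil$ intervals of at most $b$ integers each. This divides the words of a level into boxes. Number the boxes consecutively, and let $\chi(w)$ be the number of the box containing $w$.

With positive integers $A_i$ still to be chosen, define directions and base points by
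$$u_w=e_i+A_i\chi(w)e_d,\qquad P_\emptyset=0,\qquad P_{wv}=P_w+vTu_w\quad(1\le v\le R).$$
Let $X$ consist of the origin and all points $P_w+tu_w$ with $1\le t\le p$. Let $Y$ consist of all points $P_w+tu_w$ with $p<t\le2p$. Each set has $O_{d,\theta}(k^{d-1})$ points. Since $\ell>k^d/d!$, this is at most $\ell$ once $k_0$ is large.

*The moment orders.* Consider the points of $X$ at level $i$. The argument for $Y$ is the same. These points have the form
$$\big(Tw,\ t,\ 0,\dots,0,\ y(w)+A_i\chi(w)t\big),$$
where $y(w)$ depends only on $T$ and on the earlier levels. After rescaling the coordinates and dropping the zero ones, they become
$$\big(w,\ t,\ \chi(w)t+\zeta\,y(w)\big),\qquad \zeta=1/A_i .$$

Suppose first that $\zeta=0$. In the variables $(w,t,z)$, the point indexed by $(w^*,t^*)$ is separated from the others by
$$\prod_{\chi'\ne\chi(w^*)}(z-\chi't)\ \prod_{j<i}\ \prod_{v}(w_j-v)\ \prod_{t'\ne t^*}(t-t').$$
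Here $\chi'$ runs over the other box numbers, $v$ over the other integers in the interval containing $w_j^*$, and $t'$ over the other $p-1$ values of $t$. This polynomial is nonzero at the chosen point because $t^*\ne0$. By the choice of $p$, its degree is at most $k-1$.

Hence some maximal minor of the interpolation matrix of degree $k-1$ is a nonzero polynomial in $\zeta$. Its degree is at most $kpR^{d-2}$. We may therefore choose an integer $A_i\le2kpR^{d-2}+1$ for which level $i$ has moment order at most $k-1$ in both $X$ and $Y$.

The $i$-th coordinate is nonzero on level $i$. It vanishes at the origin and on all earlier levels. So we can interpolate level by level, using this coordinate times a polynomial of degree at most $k-1$. This shows that $\mu(X)\le k$ and $\mu(Y)\le k$.

The bound on $A_i$ does not depend on $T$. Thus $|u_w|\lesssim1$, and all points lie in $[-C'T,C'T]^d$ for some $C'=C'(d,k,\theta)\ge1$. Take $T=\lfloor S^\theta/C'\rfloor$.

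*The amplitudes.* Put $a_t=(-1)^{t-1}\binom qt$. Let $L_1,\dots,L_R$ be the univariate Lagrange basis for the nodes $1,\dots,R$, and put
$$\beta_v=\sum_{t=0}^q(-1)^t\binom qtL_v(t/T).$$
A difference of order $q$ annihilates the monomials of degree less than $q$, so $\beta_v=O(T^{-q})$. The functional
$$\psi\ \mapsto\ \psi(0)-\sum_{t=1}^qa_t\psi(t)-\sum_{v=1}^R\beta_v\psi(vT)$$
annihilates the polynomials of degree less than $R$. It has bounded coefficients, and it is supported on an interval of length $O(T)$.

Fix $\omega\in\mathcal G_N$, and let $\phi(\lambda)=e^{\imath\Delta\langle\omega,\lambda\rangle}$. Then $\phi(P_w+tu_w)=\phi(P_w)e^{\imath\xi t}$ with $|\xi|\lesssim1/S$. Taylor's formula gives
$$\phi(P_w)=\sum_{t=1}^qa_t\,\phi(P_w+tu_w)+\sum_{v=1}^R\beta_v\,\phi(P_{wv})+O\big((T/S)^R\big).\tag{5}$$
On the last level we use $|1-e^{\imath\xi}|^q\lesssim S^{-q}$ instead, which gives
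$$\phi(P_w)=\sum_{t=1}^qa_t\,\phi(P_w+tu_w)+O(S^{-q}).\tag{6}$$

Starting at the origin, apply (5) on levels $1,\dots,d-2$ and (6) on level $d-1$. Let $\beta_w$ be the product of the $\beta_v$ over the letters of $w$. We obtain
$$\Big|\phi(0)-\sum_w\beta_w\sum_{t=1}^qa_t\,\phi(P_w+tu_w)\Big|\lesssim T^{-(d-2)q}S^{-q}+(T/S)^R\lesssim S^{-q(1+(d-2)\theta)} .$$
The last inequality uses $T\asymp S^\theta$ and $(1-\theta)R\ge dq$.

The left side is $|\hat f(\omega)-\hat g(\omega)|$ for a signal $f$ with shape $X$ and a signal $g$ with shape $Y$. The amplitude of $f-g$ at the reference point is $1$. Since $q=2p$, Lemma 4 completes the proof. ∎

### 8.3 Towards the sharp exponent for wide clusters

For fixed $d\ge3$, Theorem 4 places the exponent of $\mathcal E(\mathcal R_S)$ between $(2d-2-o(1))k$ and $(2k+1)H_{2\ell-1}$. We have not closed this logarithmic gap. Part 4 shows that under hereditary general position the exponent has order exactly $\ell^{1/d}$.

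The planar proof separates the components of a curve by factoring its equation. Curves in higher dimensions need not be defined by a single equation, so that step does not carry over. A bound $\sigma(\mathcal X)\gtrsim S^{-C_d\mu}$ for all grid configurations would remove the logarithm. The union $X\cup Y$ in the tree construction has moment order at most $2k+1$, so any such bound must have $C_d\ge d-1$.
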